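\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A note on exact $R$-linear rates of nonmonotone\\ gradient methods with unbounded retards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many nonmonotone gradient methods for quadratic optimization compute the $k$-th stepsize from an earlier iterate $x_{v(k)}$. For a large class of such methods with bounded retards $k-v(k)$, Li and Huang proved that each eigencomponent of the gradient converges at the rate $1-\lambda_1/M_1$, where $\lambda_1$ is the smallest eigenvalue of the Hessian and $M_1$ bounds the inverse stepsizes. We remove the bound on the retards and prove a componentwise estimate whose constants do not depend on the dimension. When $M_1$ is at least the largest eigenvalue, the estimate gives the exact worst-case rate of every component. For bounded retards this rate is strictly below $1-\lambda_1/M_1$ for all components but the first. When $M_1$ equals the largest eigenvalue, the exact rate of the gradient norm is $\max\{1-1/\kappa,\,(\kappa-1)/(\kappa+1)^{1-\delta}\}$, where $\kappa$ is the condition number and $\delta=\limsup_k (k-v(k))/k$. Hence, for $\kappa>2$, convergence is guaranteed if and only if $\delta<1-\ln(\kappa-1)/\ln(\kappa+1)$.
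\end{abstract}

\section{Introduction}\label{intro}
This note is about the worst-case speed of gradient methods on the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^n} f(x)=\frac12x^\top Ax-b^\top x,
\end{equation}
where $b\in\mathbb{R}^n$ and $A$ is symmetric positive definite, with extreme eigenvalues $\lambda_1<\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. With $g_k=\nabla f(x_k)$ and stepsizes $\alpha_k>0$, the iteration reads
\begin{equation}\label{gm}
x_{k+1}=x_k-\alpha_kg_k,\qquad\text{so that}\qquad g_{k+1}=(I-\alpha_kA)g_k .
\end{equation}
Most stepsizes of interest are built from the weighted Rayleigh quotients
\[
R_\psi(g)=\frac{g^\top A\psi(A)g}{g^\top\psi(A)g},
\]
where the \emph{weight} $\psi$ is a function that is positive at the eigenvalues of $A$.

Cauchy's steepest descent (SD) method \cite{cauchy} takes $\alpha_k^{SD}=g_k^\top g_k/g_k^\top Ag_k$. It is monotone, and its worst-case rate is
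\[
q=\frac{\kappa-1}{\kappa+1},
\]
see \cite{akaike}. The two nonmonotone methods of Barzilai and Borwein (BB) \cite{bb} take $\alpha_k^{-1}=R_\psi(g_{k-1})$ with $\psi(z)=1$ and $\psi(z)=z$, respectively. Friedlander, Mart\'inez, Molina and Raydan \cite{fmmr} embedded them in the family of gradient methods with retards,
\begin{equation}\label{gmr}
\alpha_k^{GMR}=\frac{g_{v(k)}^\top A^{\nu(k)}g_{v(k)}}{g_{v(k)}^\top A^{\nu(k)+1}g_{v(k)}},\qquad v(k)\le k,\quad \nu(k)\ge0,
\end{equation}
which they analyzed for bounded retards $k-v(k)$. For the BB method in any dimension, convergence is due to Raydan \cite{raydan}, $R$-linear convergence to Dai and Liao \cite{dailiao}, and the rate $1-1/\kappa$ to Li and Sun \cite{lisun}.

To treat alternate, cyclic and adaptive schemes together, Dai \cite{dai2003} introduced a condition called Property A, for which Huang \cite{huang} later obtained better rates. Li and Huang \cite{lihuang} proposed the following simpler condition. (They take $\psi$ analytic, but only its values at the eigenvalues matter.)

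\medskip
\noindent\textbf{Property B:} There are a weight $\psi$, an integer $m\ge1$ and a constant $M_1\ge\lambda_1$ such that, for every $k$,\\
(i) $\lambda_1\le\alpha_k^{-1}\le M_1$;\\
(ii) $\alpha_k^{-1}\ge R_\psi(g_{v(k)})$ for some integer $v(k)$ with $\max\{k-m+1,0\}\le v(k)\le k$.
\medskip

Their main theorem \cite[Theorem 1]{lihuang} states that under Property B the eigencomponents of the gradient obey
\begin{equation}\label{old}
|g_k^{(i)}|\le C_i\theta^k,\qquad \theta=1-\lambda_1/M_1,\qquad i=1,\dots,n.
\end{equation}
The constants are defined recursively. For $\psi=1$ they satisfy $C_i\ge\big((\lambda_i/\lambda_1-1)/\theta\big)^mC_{i-1}$, so they can grow exponentially in the product $mn$.

Recently, Yang and Yuan \cite{yy1} proved that the worst-case value of $\limsup_k\|g_k\|^{1/k}$ is exactly $q$ for each rule $\alpha_k^{-1}=R_\psi(g_{k-1})$ with a fixed weight. They also treated Hilbert spaces and local convergence on nonquadratic problems, and derived a Lyapunov function in \cite{yy2}. Their results concern retard one, and they cannot hold for all of Property B, because the constant stepsize $1/\lambda_n$ has that property and has rate $1-1/\kappa>q$. All the works above assume bounded retards. To our knowledge, neither the true rates in \eqref{old} nor the largest retards compatible with convergence have been determined.

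In this paper we address both questions. We consider Property C, which is Property B with no restriction on the retards, and prove that
\[
|g_k^{(i)}|\le 2\,\psi(\lambda_i)^{-1/2}\,\|\psi(A)^{1/2}g_0\|\;\gamma_i^{m_k+2}\,\theta_i^k .
\]
Here $m_k-1$ is the largest retard used before iteration $k$, and $\theta_i\le\theta$ and $\gamma_i\ge1$ depend only on $\lambda_1$, $\lambda_i$ and $M_1$. For $M_1\ge\lambda_n$ we show that $\theta_i<\theta$ for all $i\ge2$. We also show that $\theta_i\gamma_i^\delta$ is then the exact worst-case rate of the $i$-th component when the retards may grow like $\delta k$. For $M_1=\lambda_n$ the exact rate of the gradient norm is
\[
\max\left\{1-\frac1\kappa,\ \frac{\kappa-1}{(\kappa+1)^{1-\delta}}\right\},
\]
which yields a sharp threshold on $\delta$ for convergence. If the inverse stepsizes are also bounded above by retarded Rayleigh quotients, the first term of the maximum disappears. The rates of Li and Huang and of Yang and Yuan are the values of these two formulas at $\delta=0$.

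Section \ref{sec:2} contains Property C, the estimates and the matching lower bounds. Section \ref{sec:3} gives some consequences and lists what remains open.

\section{Main results}\label{sec:2}
Iteration \eqref{gm} commutes with orthogonal changes of variables and acts on each eigenspace as a scalar. As usual we may therefore take
\[
A=\operatorname{diag}\{\lambda_1,\dots,\lambda_n\},\qquad 0<\lambda_1<\dots<\lambda_n .
\]
We write $\kappa_i=\lambda_i/\lambda_1$, $\rho_k=\alpha_k^{-1}$ and $\|g\|_\psi=\|\psi(A)^{1/2}g\|$. The method stops if $g_k=0$, and asymptotic statements refer to runs that do not stop.

\medskip
\noindent\textbf{Property C:} There are a weight $\psi$ and a constant $M_1>\lambda_1$ such that, for every $k$,\\
(i) $\lambda_1\le\alpha_k^{-1}\le M_1$;\\
(ii) $\alpha_k^{-1}\ge R_\psi(g_{v(k)})$ for some $v(k)\in\{0,1,\dots,k\}$.
\medskip

We measure the retards by
\begin{equation}\label{mk}
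m_k=1+\max_{0\le t<k}\big(t-v(t)\big)\le k,\qquad
\limsup_{k\to\infty}\frac{k-v(k)}{k}=\limsup_{k\to\infty}\frac{m_k}{k},
\end{equation}
and call the last quantity the \emph{retard ratio}. Property B is the case $m_k\le m$. The excluded value $M_1=\lambda_1$ is trivial, since it forces $g_1=0$.

By Chebyshev's sum inequality, $R_\phi\ge R_\psi$ whenever $\phi/\psi$ is nondecreasing. Thus \eqref{gmr} has Property C with $\psi=1$ and $M_1=\lambda_n$, for all choices of $v(k)$ and $\nu(k)$.

\medskip
\noindent\textbf{Example 1.} Let $\alpha_k=\alpha_{v(k)}^{SD}$. The choice $v(k)=\lfloor\sqrt k\rfloor^2$ is a cyclic SD method with cycles of lengths $1,3,5,\dots$, and has retard ratio $0$. The choice $v(k)=\lceil(1-\delta)k\rceil$ with $0<\delta<1$ has retard ratio $\delta$. Both have Property C, and in both the retards are unbounded.
\medskip

Our rates are defined as follows. For $0<w<1$ and $\rho\ge\lambda_1$, let
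\[
F_i(w,\rho)=\Big(1-\frac{\lambda_1}{\rho}\Big)^{1-w}\Big|1-\frac{\lambda_i}{\rho}\Big|^{w},
\]
and put
\begin{equation}\label{thetai}
\theta_i=\inf_{0<w<1}\ \max_{\lambda_1\le\rho\le M_1}F_i(w,\rho),\qquad
\gamma_i=\max\Big\{1,\frac{\kappa_i-1}{\theta_i}\Big\}.
\end{equation}
The use of such a geometric mean, with minimax exponents, is due to Yang and Yuan, who treated the case $i=n$, $M_1=\lambda_n$; see \cite[Lemma 3]{yy1} and \cite[Proposition 4.1]{yy2}. In particular, \eqref{amgm} below is their inequality.

\begin{lemma}\label{lem1}
We have $0<\theta_i\le\theta_1=\theta$ for all $i$, and
\begin{equation}\label{amgm}
F_i\Big(\frac1{\kappa_i+1},\rho\Big)\le\frac{\kappa_i-1}{\kappa_i+1},\qquad \lambda_1\le\rho\le\lambda_i .
\end{equation}
If $i\ge2$ and $M_1\ge\lambda_i$, then
\begin{equation}\label{thetabd}
\frac{\kappa_i-1}{\kappa_i+1}\le\theta_i\le1-\frac{2\kappa_i}{\kappa_i+1}\,\frac{\lambda_1}{M_1}<\theta,\qquad \gamma_i\le\kappa_i+1 .
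\end{equation}
\end{lemma}
\begin{proof}
Clearly $\theta_1=\theta$. For a fixed $\rho\in(\lambda_1,M_1]$ with $\rho\ne\lambda_i$, the function $F_i(\cdot,\rho)$ is bounded away from zero, so $\theta_i>0$. Letting $w\to0$ in $F_i(w,\rho)\le\theta^{1-w}\kappa_i^w$ gives $\theta_i\le\theta$.

Take $w=1/(\kappa_i+1)$. By the weighted AM--GM inequality,
\[
F_i(w,\rho)\le(1-w)\Big(1-\frac{\lambda_1}\rho\Big)+w\Big|1-\frac{\lambda_i}\rho\Big|
=1-\frac{2\kappa_i}{\kappa_i+1}\,\frac{\lambda_1}{\max\{\rho,\lambda_i\}} .
\]
This proves \eqref{amgm} and the upper bound on $\theta_i$. At $\rho=(\lambda_1+\lambda_i)/2$ we have $F_i(w,\rho)=(\kappa_i-1)/(\kappa_i+1)$ for every $w$. This proves the lower bound on $\theta_i$, and hence the bound on $\gamma_i$.
\end{proof}

The analyses in \cite{raydan,dailiao,lisun,lihuang} control each component by the lower ones. In \eqref{old}, every step of this induction pays for $m$ bad iterations. The next lemma, which is our main tool, shows that it suffices to pay for $m$ bad iterations in total. Its proof and its applications use the following elementary fact.

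\medskip
\noindent(T) \emph{Let $D=\operatorname{diag}\{d_j\}$. Setting to zero all coordinates of $h$ with $d_j$ above a given level does not increase $h^\top Dh/\|h\|^2$, provided the resulting vector is nonzero.}

\begin{lemma}\label{lem2}
Let $D=\operatorname{diag}\{d_j\}$ with $0\le d_j\le d$, let $\eta>0$, and let $k,m$ be positive integers. Let $r_t\ge0$ and $h_{t+1}=(r_tI-D)h_t$ for $0\le t<k$. Suppose that for each $t$ with $m\le t<k$ there is $v(t)\in\{t-m+1,\dots,t\}$ such that
\[
h_{v(t)}^\top Dh_{v(t)}\le r_t\|h_{v(t)}\|^2 .
\]
Then there is a set $S\subseteq\{0,\dots,k-1\}$ with $|S|\le m$ and $r_t<d/2$ for $t\in S$, such that
\begin{equation}\label{key}
\|h_k\|\le2\max\Big\{1,\frac d\eta\Big\}^2\ \prod_{t\notin S}\max\{r_t,\eta\}\ \prod_{t\in S}(d-r_t)\ \|h_0\|,
\end{equation}
where $t$ ranges over $\{0,\dots,k-1\}$.
\end{lemma}
\begin{proof}
We may assume $h_k\ne0$, so that $\mu_s=h_s^\top Dh_s/\|h_s\|^2$ is defined for $0\le s\le k$. For $0\le t<k$, set
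\[
z_t=\max\Big\{\eta,\min_{t<s\le k}\mu_s\Big\},\qquad
\beta_t=\max\big\{r_t,\min\{z_t,d-r_t\}\big\}.
\]

\emph{Step 1.} We first prove that
\begin{equation}\label{step1}
\|h_k\|\le2\max\{1,d/\eta\}^2\prod_{t=0}^{k-1}\beta_t\ \|h_0\| .
\end{equation}
Let $y_t$ be the largest of the numbers $2\eta(3/2)^l$, $l=0,1,\dots$, that does not exceed $2z_t$. Then $\frac43z_t<y_t\le2z_t$, and both $z_t$ and $y_t$ are nondecreasing in $t$. Call a maximal interval of indices on which $y_t$ is constant a \emph{block}, and a maximal interval on which $z_t$ is constant a \emph{segment}. Each block is a union of segments. Since $z_t\le\max\{\eta,d\}$ and $2\le(3/2)^2$, the number $J$ of blocks satisfies
\begin{equation}\label{J}
2^J\le2\max\{1,d/\eta\}^2 .
\end{equation}

Consider a segment $\{a,\dots,c-1\}$, on which $z_t=z$ and $y_t=y$. We claim that $\mu_c\le z$. This is clear if $c=k$. If $c<k$, then $z_{c-1}<z_c$, so the minimum defining $z_{c-1}$ is attained at $s=c$, and the claim follows. Let $P$ be the projection on the coordinates with $d_j\le y$. Since $y\|(I-P)h_c\|^2\le\mu_c\|h_c\|^2\le\frac34y\|h_c\|^2$, we get
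\begin{equation}\label{markov}
\|h_c\|\le2\|Ph_c\| .
\end{equation}

Let $j$ run over the nonzero coordinates of $Ph_c$, and put $\pi_j=(h_c^{(j)})^2/\|Ph_c\|^2$. Then $\sum_j\pi_j=1$ and $d_j\le2z$, and $\sum_j\pi_jd_j\le z$ by (T). If $r_t\ge z$, then $|r_t-d_j|\le r_t$. If $r_t<z$, convexity on $[0,2z]$ gives $|r_t-d_j|\le r_t+d_j(z-r_t)/z$. In both cases $\sum_j\pi_j|r_t-d_j|\le\max\{r_t,z\}$. Also $|r_t-d_j|\le\max\{r_t,d-r_t\}$. Hence
\[
\sum_j\pi_j|r_t-d_j|\le\beta_t,\qquad a\le t<c .
\]
None of these factors $r_t-d_j$ vanishes, because $h_c^{(j)}\ne0$. Two applications of the weighted AM--GM inequality now give
\begin{align*}
\frac{\|Ph_a\|^2}{\|Ph_c\|^2}
&\ge\sum_j\pi_j\prod_{t=a}^{c-1}|r_t-d_j|^{-2}
\ge\prod_{t=a}^{c-1}\prod_j|r_t-d_j|^{-2\pi_j}\\
&\ge\prod_{t=a}^{c-1}\Big(\sum_j\pi_j|r_t-d_j|\Big)^{-2}
\ge\prod_{t=a}^{c-1}\beta_t^{-2}.
\end{align*}
All segments of a block $\{a',\dots,c'-1\}$ share the same $P$. We multiply the last inequality over these segments and use \eqref{markov} for the final one only. This yields
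\[
\|h_{c'}\|\le2\|Ph_{c'}\|\le2\prod_{t=a'}^{c'-1}\beta_t\ \|Ph_{a'}\|\le2\prod_{t=a'}^{c'-1}\beta_t\ \|h_{a'}\| .
\]
Multiplying over the blocks and using \eqref{J} proves \eqref{step1}.

\emph{Step 2.} Write $\hat r_t=\max\{r_t,\eta\}$, and call $t$ \emph{bad} if $\beta_t>\hat r_t$. A bad index satisfies
\[
\beta_t=\min\{z_t,d-r_t\},\qquad \hat r_t<z_t,\qquad r_t<d/2 .
\]
If $t+m\le t'<k$, then $v(t')>t$, and therefore
\begin{equation}\label{link}
z_t\le\max\{\eta,\mu_{v(t')}\}\le\hat r_{t'} .
\end{equation}
Let $t_1<\dots<t_p$ be the bad indices in one residue class modulo $m$, with $p\ge1$. If $p\ge2$, then $\hat r_{t_p}\ge z_{t_1}>\hat r_{t_1}$ by \eqref{link}. So $r_{t_p}\ge r_{t_1}$ in all cases. Using \eqref{link} again,
\[
\beta_{t_1}\cdots\beta_{t_p}\le z_{t_1}\cdots z_{t_{p-1}}(d-r_{t_p})\le(d-r_{t_1})\,\hat r_{t_2}\cdots\hat r_{t_p}.
\]
Let $S$ consist of the first bad index of each residue class that has one. Since $\beta_t\le\hat r_t$ for all indices that are not bad, \eqref{key} follows from \eqref{step1}.
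\end{proof}

We can now state the main estimate.

\begin{theorem}\label{th1}
Let the gradient method \eqref{gm} be applied to \eqref{prob} with stepsizes that have Property C. Then, for all $k\ge1$,
\begin{equation}\label{comp}
|g_k^{(i)}|\le\frac{2\|g_0\|_\psi}{\sqrt{\psi(\lambda_i)}}\ \gamma_i^{m_k+2}\,\theta_i^k,\qquad i=1,\dots,n,
\end{equation}
and
\begin{equation}\label{norm}
\|g_k\|_\psi\le2\max_{1\le i\le n}\big\{\gamma_i^{m_k+2}\,\theta_i^k\big\}\,\|g_0\|_\psi ,
\end{equation}
where $m_k$ is given by \eqref{mk} and $\theta_i,\gamma_i$ by \eqref{thetai}.
\end{theorem}
\begin{proof}
The vectors $\psi(A)^{1/2}g_t$ obey the same recurrence as $g_t$ (cf.\ \cite[Lemma 1]{yy1}), so we may assume $\psi=1$. Dividing $A$, $M_1$ and all $\rho_t$ by $\lambda_1$, we may also assume $\lambda_1=1$.

Fix $k$. Put $m=m_k$ and $E_i=2\gamma_i^{m+2}\theta_i^k$, and let $P_i$ be the projection on the first $i$ coordinates. We claim that, for each $i$,
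\begin{equation}\label{alt}
\|P_ig_k\|\le E_i\|P_ig_0\|\qquad\text{or}\qquad|g_k^{(i)}|\le E_i|g_0^{(i)}| .
\end{equation}
The first alternative holds if $P_ig_0=0$. It also holds for $i=1$, since $0\le1-1/\rho_t\le\theta$. In the remaining cases set $d=\lambda_i-1>0$ and
\[
X=\frac{\|P_ig_k\|}{\|P_ig_0\|},\qquad Y=\prod_{t=0}^{k-1}\frac{|\lambda_i-\rho_t|}{\rho_t}.
\]
As $|g_k^{(i)}|=Y|g_0^{(i)}|$, it is enough to show that $\min\{X,Y\}\le E_i$.

Fix $w\in(0,1)$ and let
\[
Q=\max_{1\le\rho\le M_1}F_i(w,\rho),\qquad\gamma=\max\{1,d/Q\},\qquad\eta=d\,\gamma^{-1/(1-w)}\le d .
\]
We apply Lemma \ref{lem2} on the first $i$ coordinates, with $D=A-I$, $r_t=\rho_t-1$ and $h_t=\rho_0\cdots\rho_{t-1}P_ig_t$. Its hypothesis follows from Property C and (T). We obtain
\[
X\le2\Big(\frac d\eta\Big)^2\prod_{t\notin S}\frac{\max\{\rho_t-1,\eta\}}{\rho_t}\prod_{t\in S}\frac{\lambda_i-\rho_t}{\rho_t}
\]
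with $|S|\le m$. Consequently,
\[
\min\{X,Y\}\le X^{1-w}Y^w\le2\gamma^2\prod_{t\notin S}\frac{\max\{\rho_t-1,\eta\}^{1-w}|\lambda_i-\rho_t|^w}{\rho_t}\prod_{t\in S}\frac{\lambda_i-\rho_t}{\rho_t}.
\]
Consider a factor with $t\notin S$. If $\rho_t-1\ge\eta$, it equals $F_i(w,\rho_t)\le Q$. Otherwise $1\le\rho_t<\lambda_i$, and it is at most $\eta^{1-w}d^w=d/\gamma\le Q$. A factor with $t\in S$ is at most $d\le\gamma Q$. Hence $\min\{X,Y\}\le2\gamma^{m+2}Q^k$. Choosing a sequence of values of $w$ along which $Q\to\theta_i>0$, we get \eqref{alt}.

Either alternative in \eqref{alt} implies \eqref{comp}. Finally, let $l$ be the largest index for which the first alternative holds. Then
\[
\|g_k\|^2\le E_l^2\|P_lg_0\|^2+\sum_{i>l}E_i^2\big(g_0^{(i)}\big)^2\le\max_iE_i^2\,\|g_0\|^2,
\]
which is \eqref{norm}.
\end{proof}

Theorem \ref{th1} holds for every sequence of retards. Together with Lemma \ref{lem1} it gives the following corollary, whose first part is in the setting of \eqref{old}.

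\begin{corollary}\label{cor1}
Let the stepsizes of \eqref{gm} have Property C.
\begin{enumerate}
\item[(i)] If they have Property B, then $|g_k^{(i)}|\le\widehat C_i\theta_i^k$ with $\widehat C_i=2\gamma_i^{m+2}\|g_0\|_\psi/\sqrt{\psi(\lambda_i)}$ and $\theta_i\le\theta$. If moreover $M_1\ge\lambda_n$, then $\gamma_i\le\kappa_i+1$ for all $i$, and $\theta_i<\theta$ for all $i\ge2$.
\item[(ii)] If the retard ratio is at most $\delta$, then
\begin{equation}\label{root}
\limsup_{k\to\infty}|g_k^{(i)}|^{1/k}\le\theta_i\gamma_i^\delta,\qquad
\limsup_{k\to\infty}\|g_k\|^{1/k}\le\max_{1\le i\le n}\theta_i\gamma_i^\delta .
\end{equation}
In particular, the rates $\theta_i$ remain valid whenever $k-v(k)=o(k)$.
\end{enumerate}
\end{corollary}

We next show that none of these rates can be lowered if $M_1\ge\lambda_n$. This is the natural range of $M_1$: it is necessary if Property C is to hold from every starting point, as one sees by taking for $g_0$ the last coordinate vector.

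\begin{theorem}\label{th2}
Let $A$, $\psi$, $M_1\ge\lambda_n$, $i\in\{1,\dots,n\}$ and $\delta\in[0,1)$ be given. There are a starting point and stepsizes with Property C and retard ratio at most $\delta$ such that
\begin{equation}\label{lower}
\limsup_{k\to\infty}\frac{|g_k^{(i)}|}{(\theta_i\gamma_i^\delta)^k}>0 .
\end{equation}
If $\delta=0$ or $\gamma_i=1$, one can take $v(k)=k$ for all $k$. Otherwise one can make the limit superior infinite.
\end{theorem}
\begin{proof}
As before, let $\psi=1$ and $\lambda_1=1$. For $i=1$, take $g_0^{(1)}\ne0$ and $\rho_k\equiv M_1$. Now let $i\ge2$ and $\lambda=\lambda_i$. Take $g_0^{(1)}=g_0^{(i)}=1$ and all other components zero, and put $\xi_k=|g_k^{(i)}/g_k^{(1)}|$. The Rayleigh quotient of $g_k$ is $R(\xi_k)$, and an inverse stepsize $\rho$ multiplies $\xi_k$ by $T(\rho)$, where
\[
R(\xi)=\frac{1+\lambda\xi^2}{1+\xi^2},\qquad T(\rho)=\frac{|\lambda-\rho|}{\rho-1}.
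\]
The function $R$ is increasing, and
\begin{equation}\label{twod}
T(R(\xi))=\xi^{-2},\qquad\frac{\lambda}{R(\xi)}-1=\frac{\lambda-1}{1+\lambda\xi^2}.
\end{equation}
Every $\rho\in[R(\xi_k),\lambda)$ is admissible with $v(k)=k$. Hence one step without retard can move $\xi_k$ to any prescribed value in $(0,1/\xi_k]$.

\emph{Step 1: no retards.} Differentiation shows that on $[1,\lambda]$ the function $F_i(w,\cdot)$ is largest at $\bar\rho(w)=\lambda/(1+w(\lambda-1))$, where it equals
\[
H(w)=(\lambda-1)\,w^w(1-w)^{1-w}\lambda^{w-1}.
\]
On $[\lambda,M_1]$ it is increasing, with largest value $L(w)=F_i(w,M_1)$. Thus $\theta_i=\inf_w\max\{H(w),L(w)\}$. For $w_0=1/(\lambda+1)$ we have $\bar\rho(w_0)=(1+\lambda)/2$ and $H(w_0)=(\lambda-1)/(\lambda+1)$. By continuity, one of the following cases occurs.

(a) $L(w)>H(w)$ for all $w\in[w_0,1)$. Letting $w\to1$ gives $\theta_i\le1-\lambda/M_1$ and $\lambda-1\le1-\lambda/M_1$. Since $L(w)\ge1-\lambda/M_1$ for all $w$, we get $\theta_i=1-\lambda/M_1$ and $\gamma_i=1$. The choice $\rho_k\equiv M_1$ then proves the theorem.

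(b) $L(w_0)\le H(w_0)$. Then $\theta_i=(\lambda-1)/(\lambda+1)$ by \eqref{thetabd}. We use the rule $\rho_k=(1+\lambda)/2=R(1)$. It keeps $\xi_k=1$ and multiplies $|g_k^{(i)}|$ by $\theta_i$.

(c) $L(w_0)>H(w_0)$, and $L(w)=H(w)$ for some $w\in(w_0,1)$. Then $M_1>\lambda$ and $1<\bar\rho(w)<(1+\lambda)/2$, so $0<T(M_1)<1<T(\bar\rho(w))$. We use the rule
\[
\rho_k=\bar\rho(w)\ \text{ if }R(\xi_k)\le\bar\rho(w),\qquad\rho_k=M_1\ \text{ otherwise}.
\]
It increases $\xi_k$ by a fixed factor at or below a fixed positive level, and decreases it by a fixed factor above that level. So $\xi_k$ stays in a compact subset of $(0,\infty)$. Each step multiplies $|g_k^{(1)}|^{1-w}|g_k^{(i)}|^w=\xi_k^{w-1}|g_k^{(i)}|$ by $H(w)=L(w)\ge\theta_i$.

In cases (b) and (c) we thus have an admissible rule without retards with the following property. If it is started at a time when $\xi=1$, then from that time on
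\begin{equation}\label{cruise}
c\le\xi_k\le1/c,\qquad|g_k^{(i)}|\ge c\,\theta_i^k,
\end{equation}
for some $c>0$ independent of $k$. This proves the theorem if $\delta=0$ or $\gamma_i=1$.

\emph{Step 2: $\delta>0$ and $\gamma_i>1$.} Now $\lambda-1=\theta_i\gamma_i$, and we are in case (b) or (c). We construct the run in stages, each starting with $\xi=1$. In a given stage, choose a large integer $N$ and put
\[
p=\Big\lceil\frac{\delta N}{1-\delta}+\sqrt N\,\Big\rceil .
\]
Follow the rule of Step 1 until time $N-1$, and then move without retard to $\xi_N=(\lambda p)^{-1/2}$. By \eqref{cruise}, this is possible for large $N$, and the move multiplies $|g^{(1)}|$ by at least $1-1/R(c)>0$. Hence $|g_N^{(i)}|\ge c'p^{-1/2}\theta_i^N$ with $c'>0$ independent of $N$.

Next take $v(t)=N$ and $\rho_t=R(\xi_N)$ for $N\le t<N+p$. By \eqref{twod}, each of these steps multiplies $|g^{(i)}|$ by $(\lambda-1)/(1+1/p)$. At time $k=N+p$ we have $p-\delta k\ge(1-\delta)\sqrt N$, and so
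\[
|g_k^{(i)}|\ge\frac{c'}{e\sqrt p}\,\theta_i^k\gamma_i^p\ge\frac{c'\gamma_i^{(1-\delta)\sqrt N}}{e\sqrt p}\,\big(\theta_i\gamma_i^\delta\big)^k .
\]
In the $j$-th stage we take $N$ so large that the last fraction exceeds $j$. Both components are still nonzero. Two more steps without retard bring $\xi$ first into $(0,1]$ and then to $1$, which ends the stage. Within a stage $(t-v(t))/t\le p/(N+p)$, and this tends to $\delta$. The proof is complete.
\end{proof}

Many practical methods, including all methods of the form \eqref{gmr}, have $M_1=\lambda_n$. In that case the maximum in \eqref{root} can be evaluated in closed form.

\begin{theorem}\label{th3}
Let the stepsizes of \eqref{gm} have Property C with $M_1=\lambda_n$. Then, for all $k\ge1$,
\begin{equation}\label{closed}
\|g_k\|_\psi\le2(\kappa+1)^2\max\Big\{\Big(1-\frac1\kappa\Big)^k,\ (\kappa+1)^{m_k}q^k\Big\}\|g_0\|_\psi .
\end{equation}
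For given $A$, $\psi$ and $\delta\in[0,1)$, the largest value of $\limsup_k\|g_k\|^{1/k}$ over all such runs with retard ratio at most $\delta$ is
\begin{equation}\label{rate}
\max\left\{1-\frac1\kappa,\ \frac{\kappa-1}{(\kappa+1)^{1-\delta}}\right\}.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] The rate $1-1/\kappa$ holds for all these runs if and only if $\delta\le1-\ln\kappa/\ln(\kappa+1)$.
\item[(ii)] Let $\kappa>2$ and $\delta^*=1-\ln(\kappa-1)/\ln(\kappa+1)$. If $\delta<\delta^*$, all these runs converge $R$-linearly. If $\delta\ge\delta^*$, one of them has unbounded gradients.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\theta=1-1/\kappa$. Write $m=m_k\le k$ and $d=\kappa_i-1$. Since $\gamma_i\le\kappa+1$, estimate \eqref{closed} follows from \eqref{norm} once we show that
\begin{equation}\label{interp}
\gamma_i^m\theta_i^k=\theta_i^{k-m}\max\{\theta_i,d\}^m\le\max\big\{\theta^k,\ q^{k-m}(\kappa-1)^m\big\}.
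\end{equation}
This is clear if $d\le\theta$. Otherwise $d=\theta\kappa^\tau=\theta^{1-\tau}(\kappa-1)^\tau$ for some $\tau\in(0,1]$. By \eqref{thetabd},
\[
\theta_i\le\theta-\frac{d}{(d+2)\kappa}=\theta\Big(1-\frac1{\kappa-1+2\kappa^{1-\tau}}\Big).
\]
The inequalities $e^s-1\le se^s$ and $2s\le e^s$ give
\[
2\tau(\kappa^{1-\tau}-1)\le(1-\tau)\kappa^{1-\tau}\cdot2\tau\ln\kappa\le(1-\tau)\kappa,
\]
that is, $\tau(\kappa-2+2\kappa^{1-\tau})\le\kappa$. With Bernoulli's inequality we deduce
\[
\frac\theta{\theta_i}\ge1+\frac1{\kappa-2+2\kappa^{1-\tau}}\ge1+\frac\tau\kappa\ge\Big(1+\frac1\kappa\Big)^\tau=\Big(\frac\theta q\Big)^\tau .
\]
Therefore $\theta_i^{k-m}d^m\le(\theta^k)^{1-\tau}\big(q^{k-m}(\kappa-1)^m\big)^\tau$, which proves \eqref{interp}.

By \eqref{closed}, the number \eqref{rate} is an upper bound for the rate. Lemma \ref{lem1} gives $\theta_1=1-1/\kappa$, $\gamma_1=1$, $\theta_n=q$ and $\gamma_n=\kappa+1$. So Theorem \ref{th2}, with $i=1$ or $i=n$, shows that the bound is attained. Statement (i) and the first half of (ii) follow at once. For the second half, apply Theorem \ref{th2} with $i=n$ and ratio $\delta^*\in(0,1)$, noting that $\theta_n\gamma_n^{\delta^*}=1$.
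\end{proof}

The term $1-1/\kappa$ in \eqref{rate} is caused by the short steps that Property C permits. It disappears when the stepsizes are tied to Rayleigh quotients from both sides. For a weight $\psi$, let $K_\psi=\max_{i,j}\sqrt{\psi(\lambda_i)/\psi(\lambda_j)}$.

\begin{theorem}\label{th4}
Suppose that there are weights $\psi,\phi$ and indices $u(k),v(k)\in\{0,\dots,k\}$ such that
\[
R_\psi(g_{v(k)})\le\alpha_k^{-1}\le R_\phi(g_{u(k)})\qquad\text{for all }k .
\]
Define $m_k$ and the retard ratio by \eqref{mk} with $\min\{u,v\}$ in place of $v$, and let $K=\max\{K_\psi,K_\phi\}$.
\begin{enumerate}
\item[(i)] For all $k\ge1$, we have $\|g_k\|\le12K(\kappa+1)^{m_k+2}q^k\|g_0\|$. Hence, if the retard ratio is at most $\delta$,
\begin{equation}\label{rate2}
\limsup_{k\to\infty}\|g_k\|^{1/k}\le\frac{\kappa-1}{(\kappa+1)^{1-\delta}} .
\end{equation}
\item[(ii)] For every $A$ and every $\delta\in[0,1)$, the right-hand side of \eqref{rate2} cannot be decreased, even for the stepsizes $\alpha_k=\alpha_{v(k)}^{SD}$.
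\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda_1=1$, so that $1\le\rho_t\le\kappa$.

(i) Fix $k$ and put $m=m_k$. Let $i$ be the smallest index such that the coordinates $1,\dots,i$ carry at least half of $\|g_k\|^2$. Then the coordinates $i,\dots,n$ also carry at least half. Put $\lambda=\lambda_i$, $w=1/(\kappa+1)$ and
\begin{gather*}
\eta=(\kappa-1)(\kappa+1)^{-1/(1-w)},\qquad\eta'=(\kappa-1)2^{-1/w},\\
a_t=\max\{\rho_t-1,\eta\}\le\kappa-1,\qquad a_t'=\max\{\kappa-\rho_t,\eta'\}\le\kappa-1 .
\end{gather*}
We use Lemma \ref{lem2} twice. On the coordinates $1,\dots,i$ we take $D=A-I$, $d=\lambda-1$, $r_t=\rho_t-1$ and $h_t=\prod_{s<t}\rho_s\cdot\psi(A)^{1/2}g_t$. On the coordinates $i,\dots,n$ we take $D=\kappa I-A$, $d=\kappa-\lambda$, $r_t=\kappa-\rho_t$ and $h_t=\prod_{s<t}(-\rho_s)\cdot\phi(A)^{1/2}g_t$. In both cases the hypothesis follows from (T). We obtain
\begin{align*}
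\frac{\|g_k\|}{\|g_0\|}&\le2\sqrt2K\Big(\frac{\kappa-1}{\eta}\Big)^2\prod_{t\notin S}\frac{a_t}{\rho_t}\prod_{t\in S}\frac{\lambda-\rho_t}{\rho_t},\\
\frac{\|g_k\|}{\|g_0\|}&\le2\sqrt2K\Big(\frac{\kappa-1}{\eta'}\Big)^2\prod_{t\notin S'}\frac{a_t'}{\rho_t}\prod_{t\in S'}\frac{\rho_t-\lambda}{\rho_t},
\end{align*}
where $|S|,|S'|\le m$. The two sets are disjoint, because $\rho_t<\lambda$ on $S$ and $\rho_t>\lambda$ on $S'$. Raise the two bounds to the powers $1-w$ and $w$, and multiply. The constant in front becomes $8\sqrt2K(\kappa+1)^2\le12K(\kappa+1)^2$.

For $t\notin S\cup S'$ the $t$-th factor is $a_t^{1-w}(a_t')^w/\rho_t$, and we claim that it is at most $q$. If $a_t=\eta$, its numerator is at most $q$. If $a_t'=\eta'$, its numerator is at most $(\kappa-1)/2$ and $\rho_t\ge\kappa-\eta'\ge(\kappa+1)/2$. In the remaining case it equals $F_n(w,\rho_t)$, and \eqref{amgm} applies.

For $t\in S$ and $t\in S'$ the factors are at most
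\[
U=(\lambda-1)^{1-w}(\kappa-1)^w\qquad\text{and}\qquad V=(\kappa-1)^{1-w}(\kappa-\lambda)^w/\lambda,
\]
respectively. We have $U,V\le\kappa-1$, and $UV=(\kappa-1)F_n(w,\lambda)\le(\kappa-1)q$ by \eqref{amgm}. Hence $\max\{1,U/q\}\max\{1,V/q\}\le\kappa+1$. The product of all $k$ factors is therefore at most $(\kappa+1)^mq^k$, which proves (i).

(ii) Let $g_0$ be supported on the coordinates $1$ and $n$, and put $\zeta_k=\ln|g_k^{(n)}/g_k^{(1)}|$. By \eqref{twod},
\[
\zeta_{k+1}=\zeta_k-2\zeta_{v(k)},\qquad|g_{k+1}^{(n)}|=G(\zeta_{v(k)})\,|g_k^{(n)}|,\qquad G(\zeta)=\frac{\kappa-1}{1+\kappa e^{2\zeta}} .
\]
For retard one this is the classical recurrence of \cite{bb,dai2013}. Fix $\varepsilon>0$ and an integer $l\ge1$, and put $Z=(2l-1)\varepsilon$. We again use stages, each starting with $\zeta=\varepsilon$ and consisting of five parts.
\begin{enumerate}
\item Take an even number of steps with $v(t)=t$, ending at a time $N$. Here $\zeta_t=\pm\varepsilon$ and $\zeta_N=\varepsilon$.
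\item Take $l$ steps with $v(t)=N$. Then $\zeta_{N+1}=-\varepsilon$ and $\zeta_{N+l}=-Z$.
\item Take $p$ steps with $v(t)=N+l$, where $p$ is the least odd integer with $p\ge\delta N/(1-\delta)$. Then $\zeta_{N+l+j}=(2j-1)Z$ for $0\le j\le p$.
\item Take one step with $v(t)=N+l+(p+1)/2$. Since $\zeta_{v(t)}=pZ$, this gives $\zeta=-Z$.
\item Take $l$ steps with $v(t)=N+1$. This restores $\zeta=\varepsilon$.
\end{enumerate}
Within a stage $(t-v(t))/t\le(p+2l)/(N+p+2l)$, which tends to $\delta$. At the end of part 3 we have $|g_{N+l+p}^{(n)}|\ge c\,G(\varepsilon)^NG(-Z)^p$, where $c>0$ depends on $\varepsilon$, $l$ and the earlier stages, but not on $N$. If $N$ grows fast enough from stage to stage, then
\[
\limsup_{k\to\infty}\|g_k\|^{1/k}\ge G(\varepsilon)^{1-\delta}G(-Z)^\delta .
\]
As $\varepsilon\to0$ and $Z\to\infty$, the right-hand side tends to $q^{1-\delta}(\kappa-1)^\delta$, which is the bound in \eqref{rate2}.
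\end{proof}

\begin{remark}
For $\psi=1$ and $M_1\ge\lambda_n$, Corollary \ref{cor1}(i) replaces the recursive constants of \eqref{old} by at most $2(\kappa_i+1)^{m+2}\|g_0\|$, and the common rate $\theta$ by $\theta_i$. By Theorem \ref{th2} with $\delta=0$, each $\theta_i$ is optimal under Property B for every $m$. Since Lemma \ref{lem2} imposes no Rayleigh quotient condition for $t<m$, Corollary \ref{cor1}(i) remains true if the first $m$ stepsizes satisfy only condition (i) of Property B.
\end{remark}

\begin{remark}
Theorem \ref{th4} covers \eqref{gmr} whenever $\nu(k)\le\bar\nu$, with $\psi=1$ and $\phi(z)=z^{\bar\nu}$. Thus the rate $q$, found in \cite{yy1} for retard one and a fixed weight, persists for all retards of size $o(k)$. This includes the first method of Example 1. The second method of Example 1 converges $R$-linearly if $\kappa\le2$ or $\delta<\delta^*$. For $\delta>\delta^*$, Theorem \ref{th4}(ii) gives divergent runs that use only exact SD stepsizes of earlier iterates. For instance, $\delta^*=1/2$ when $\kappa=3$, and $\delta^*\sim2/(\kappa\ln\kappa)$ as $\kappa\to\infty$.
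\end{remark}

\section{Some discussions}\label{sec:3}
We have extended the theorem of Li and Huang to arbitrary retards. For $M_1\ge\lambda_n$ we have found the exact worst-case rate of each component as a function of the retard ratio. All our lower bounds use at most two eigenvalues, so additional eigenvalues cannot make the rate of a component worse.

Lemma \ref{lem2} also allows one to drop the constant $M_1$. Assume only condition (ii) of Property C, which already implies $\rho_t\ge\lambda_1$. Normalize $\psi=1$ and $\lambda_1=1$, and apply the lemma as in Theorem \ref{th1} with $i=n$ and $\eta=1/e$. For $\rho\ge1$ we have $\max\{\rho-1,1/e\}/\rho\le e^{-1/\rho}$ and $(\kappa-\rho)/\rho\le e(\kappa-1)e^{-1/\rho}$. In the original scale this gives
\[
\|g_k\|_\psi\le2\max\{1,e(\kappa-1)\}^{m_k+2}\exp\Big(-\lambda_1\sum_{t=0}^{k-1}\alpha_t\Big)\|g_0\|_\psi .
\]
With bounded retards, therefore, $\sum_k\alpha_k=\infty$ suffices for convergence.

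The results transfer to the iterates and the function values. With $x^*=A^{-1}b$,
\[
(x_k-x^*)^{(i)}=\frac{g_k^{(i)}}{\lambda_i},\qquad f(x_k)-f(x^*)=\frac12\sum_{i=1}^n\frac{(g_k^{(i)})^2}{\lambda_i}.
\]
So the errors have the same worst-case rates as the gradients, and the rate of the function values is the square of the rate of the gradient norm.

Some questions remain. We do not claim that the additive constant $2$ in the exponent $m_k+2$ is optimal, nor that \eqref{root} is sharp for $M_1<\lambda_n$. Our lower bounds choose the retards adversarially, and a prescribed schedule such as $v(k)=\lceil(1-\delta)k\rceil$ may tolerate a ratio larger than $\delta^*$. Finally, we have treated only quadratics. It would be interesting to know whether the local theory of \cite{yy1} for nonquadratic functions extends to unbounded retards.

\end{document}
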